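\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Two Rounds of Completion Suffice at Every Signal\\ in Generic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semidefinite program that lacks dual certificates can be repaired by Hand's completion process, which repeatedly appends implied linear measurements. For phase retrieval in $\R^n$, the process can need $n-2$ rounds, even with measurement vectors in general position. We ask how many rounds are needed when the vectors are generic and the signal is chosen afterwards by an adversary. We prove that two rounds suffice, for any dimension and any number of measurements. Moreover, the singularity degree is at most three, and an error bound with H\"older exponent $1/4$ holds with a single constant for all bounded data. All three numbers are optimal. More precisely, with at least $n+2$ generic vectors, the worst-case number of rounds, singularity degree, and exponent are exactly $(0,1,1)$, $(1,2,1/2)$, or $(2,3,1/4)$. Which triple occurs is determined by which signals the semidefinite relaxation fails to recover.
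\end{abstract}

\section{Introduction}

Let $z_1,\dots,z_m$ be a frame, that is, a spanning family, in $\R^n$ with $n\ge2$. For a symmetric matrix $X$, let $\A(X)_i=z_i^\top Xz_i$, so that $\A^*\lambda=\sum_i\lambda_iz_iz_i^\top$. This paper concerns the programs
\begin{equation}\label{program}
\min f(X)\ \text{ subject to }\ X\in F(b):=\{X\succeq0:\A(X)=b\},
\end{equation}
where $f$ is a finite convex function and $b=\A(X_0)$ for a nonzero $X_0\succeq0$.

Hand \cite{Hand} showed that a rank-one minimizer of such a program may have no dual certificate, and he gave an iterative completion process that restores one. He also showed that, for a fixed signal and $m\le n$ Gaussian vectors, almost surely no completion is needed. A frame, however, is chosen once and then used on many signals, and some of these will be in special position with respect to it. How long can the completion process take at the worst signal of a typical frame? We answer this question exactly, together with the corresponding questions about singularity degree and sensitivity to noise.

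\subsection{Motivating Problem}

A \emph{signal} is a nonzero $x\in\R^n$. In phase retrieval one observes $b_i=(z_i^\top x)^2$, which are the data of $X_0=xx^\top$. PhaseLift \cite{CSV} is \eqref{program} with $f=\tr$, and often the constraints alone determine $X_0$ \cite{CL,DH}. We say that $x$ is \emph{recovered} if $F(b)=\{xx^\top\}$, and that $x$ is \emph{strictly feasible} if $F(b)$ contains a positive-definite matrix. The $i$th measurement \emph{vanishes} if $b_i=0$.

If $m\le 2n-2$, then some signal is not recovered \cite{BCE}. Indeed, split the frame into two sets of at most $n-1$ vectors, and take nonzero $v$ and $w$ orthogonal to the first and second set, respectively. Then $v+w$ and $v-w$ have the same data.

\subsection{Dual Certificates and the Completion Process}

A dual certificate at $X_0$ is an element of $-\partial f(X_0)$ that lies in the cone
\[
S=\{\A^*\lambda+Q: Q\preceq0,\ Q\perp X_0\}.
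\]
We call the program \emph{complete} at $X_0$ if $S$ is the entire normal cone of $F(b)$ at $X_0$. Equivalently, every $f$ that is minimized over $F(b)$ at $X_0$ has a dual certificate there. In rank one, this is equivalent to Hand's completeness condition \cite[Lemma 1]{Hand}.

Write $q\otimes y=qy^\top+yq^\top$. One \emph{round} of completion considers all $Y\succeq0$ with $Y\perp X_0$ in the span of the current measurement matrices. It appends the measurements $\langle X,q\otimes y\rangle=0$ for $q\in\range Y$ and $y\in\R^n$. This does not change $F(b)$. The process is related to facial reduction \cite{BW,DW}, which produces the subspaces $V_0=\R^n$ and
\[
V_{j+1}=\{v\in V_j: v^\top Yv=0\text{ for all }Y\in\range\A^*\text{ with }Y\perp X_0\text{ and }Y\succeq0\text{ on }V_j\}.
\]
We study three quantities.
\begin{itemize}
\item The \emph{depth} $\dep(X_0)$ is the least number of rounds after which the program is complete at $X_0$.
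\item The \emph{singularity degree} $\sd(X_0)$ is the least $j$ with $V_{j+1}=V_j$.
\item The \emph{exponent} $\theta(X_0)$ is the supremum of those $\theta\le1$ for which $\dist(X,F(b))=O(\|\A(X)-b\|^\theta)$ on every bounded set of matrices $X\succeq0$.
\end{itemize}
For $X_0=xx^\top$ we write $\dep(x)$, $\sd(x)$, and $\theta(x)$.

Let $\Sym(V)$ be the space of symmetric matrices with range in a subspace $V$. A signal $x\in V$ is \emph{stable in $V$} if no nonzero $Z\in\ker\A\cap\Sym(V)$ is positive-semidefinite on $x^\perp$. It is \emph{stable} if this holds for $V=\R^n$. The next two propositions are elementary and hold for every frame.

\begin{proposition}\label{prop:rounds}
The program is complete at $X_0$ after $j$ rounds if some feasible matrix has range $V_j$, or if $\ker\A\cap\Sym(V_j)=\{0\}$. At a recovered signal $x$, it is complete after $j$ rounds if and only if $x$ is stable in $V_j$.
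\end{proposition}

\begin{proposition}\label{prop:stable}
Let $x$ be a signal in a subspace $V$.
\begin{enumerate}
\item[(a)] If $x$ is stable in $V$, then $\|X-xx^\top\|=O(\|\A(X)-b\|)$ for $0\preceq X\in\Sym(V)$. If also $V$ is the kernel of a positive-semidefinite matrix in $\range\A^*$, then $\theta(x)\ge1/2$.
\item[(b)] Suppose that every $z_i$ orthogonal to $x$ is orthogonal to $V$. If some $Y\in\range\A^*$ restricts to a positive-semidefinite form on $V$ with null space $\Span\{x\}$, then $x$ is stable in $V$.
\item[(c)] If every signal is recovered, then $x$ is stable and spans the kernel of a positive-semidefinite matrix in $\range\A^*$.
\end{enumerate}
\end{proposition}

\subsection{Many Rounds May Be Needed}

A frame is in \emph{general position} if any $n$ of its vectors are independent. This property does not control any of the three quantities, as the following version of a familiar Hankel example shows.

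\begin{example}\label{ex}
Let $n\ge3$, $m=2n-1$, and $z_i=(1,t_i,\dots,t_i^{n-1})^\top$ with distinct real $t_i$. The signal $x=e_1$ is recovered and has no vanishing measurement, but
\[
\dep(x)=n-2,\qquad \sd(x)=n-1,\qquad\theta(x)\le 1/(n-1).
\]
\end{example}

Here $\range\A^*$ is the space of Hankel matrices. If a positive-semidefinite Hankel matrix has first diagonal entry zero, then induction on the rows shows that only its last diagonal entry can be nonzero. Hence $V_j=\Span\{e_1,\dots,e_{n-j}\}$ for $j\le n-1$. The matrix $2e_2e_2^\top-e_1\otimes e_3\in\ker\A$ shows that $x$ is not stable in $V_{n-3}$, whereas $\ker\A\cap\Sym(V_{n-2})=\{0\}$. This gives the depth and the singularity degree.

For the exponent, write $1+t^{2n-2}=|p(t)|^2$, where $p(0)=1$ and all roots of $p$ lie in the upper half-plane. Then $p'(0)\neq0$. Let $a_s$ be the coefficient vector of $t\mapsto p(st)$. The matrix $\operatorname{Re}(a_sa_s^*)\succeq0$ has residual $O(s^{2n-2})$, and its second diagonal entry is $s^2|p'(0)|^2$.

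\subsection{Error Bounds and Genericity}

Sturm \cite{Sturm} proved that $\theta\ge2^{-\sd}$ and $\sd\le n-1$, and both bounds are attained by general semidefinite systems. Pataki \cite{Pataki} has recently characterized the systems whose singularity degree equals their number of constraints, and has documented large gaps between residuals and true errors in small instances.

Nondegeneracy and strict complementarity are generic properties \cite{AHO}, as is Slater's condition among feasible programs \cite{DJS}. These statements require $b$ to be generic too, so they say nothing about the worst signal. The same is true of Gortler and Thurston's theorem on certificates for generic universally rigid frameworks \cite{GT}. Jiang and Sturmfels \cite{JS} study a property of the measurement map alone, namely whether the image of the semidefinite cone is closed. For frames this image is always closed.

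Bounds valid at all signals are known when all signals are recovered. Cand\`es and Li \cite{CL} prove them for Gaussian frames with $m/n$ sufficiently large, and Kech \cite{Kech} shows that recovery of all signals always implies a Lipschitz bound. We know of no earlier dimension-independent bound for generic frames that holds at all signals without this hypothesis.

\subsection{Main Results}

``Almost every frame'' refers to Lebesgue measure on $(\R^n)^m$, where $m\ge n$. The exceptional set never depends on $X_0$.

\subsubsection{Two rounds suffice}

\begin{theorem}\label{thm:rounds}
For almost every frame, the following holds for every nonzero $X_0\succeq0$. Let $I=\{i:b_i=0\}$. Either $F(b)=\{X_0\}$, or $F(b)$ contains a matrix of rank $n-|I|$. Moreover,
\[
\dep(X_0)\le2\quad\text{and}\quad\sd(X_0)\le3.
\]
If $I=\emptyset$, then $\dep(X_0)\le1$ and $\sd(X_0)\le2$.
\end{theorem}

In particular, a signal with no vanishing measurement is either recovered or strictly feasible.

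\subsubsection{A uniform error bound}

Theorem \ref{thm:rounds} and Sturm's bound give the exponent $1/8$, with a constant depending on $b$. The next theorem improves the exponent and removes this dependence. Square roots of vectors are taken entrywise.

\begin{theorem}\label{thm:holder}
For almost every frame there are constants $C,C'$ such that, for all $X,X_0\succeq0$ of norm at most one and $b=\A(X_0)$,
\begin{equation}\label{holder}
\dist(X,F(b))\le C\,\bigl\|\sqrt{\A(X)}-\sqrt b\,\bigr\|^{1/2}\le C'\,\|\A(X)-b\|^{1/4}.
\end{equation}
Consequently $\theta(X_0)\ge1/4$ for every $X_0$, and $\theta(X_0)\ge1/2$ if no measurement vanishes.
\end{theorem}

This also measures how close the uncompleted program comes to having a dual certificate.

\begin{corollary}\label{cor}
For almost every frame there is a constant $C$ with the following property. If $f$ is convex and $1$-Lipschitz, $X_0$ minimizes \eqref{program}, $\|X_0\|\le1$, and $R\ge C$, then some $\lambda$ with $\|\lambda\|\le R$ satisfies
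\[
\inf_{X\succeq0}\ f(X)+\langle\lambda,\A(X)-b\rangle\ \ge\ f(X_0)-CR^{-1/3}.
\]
\end{corollary}

\subsubsection{The exact worst case}

Our main theorem determines the worst signal's behavior for almost every individual frame.

\begin{theorem}\label{thm:exact}
Let $m\ge n+2$. For almost every frame, the extreme values over all signals are as follows.
\begin{center}
\begin{tabular}{lp{7.2cm}ccc}
Type & Condition on the frame & $\max\dep$ & $\max\sd$ & $\min\theta$\\ \hline
(i) & Every signal is recovered. & $0$ & $1$ & $1$\\
(ii) & Some signal is not recovered, but every signal with a vanishing measurement is. & $1$ & $2$ & $1/2$\\
(iii) & Some signal with a vanishing measurement is not recovered. & $2$ & $3$ & $1/4$
\end{tabular}
\end{center}
In each case, a single recovered signal attains all three values. For type (iii), the rate $R^{-1/3}$ in Corollary \ref{cor} is optimal, even for linear $f$. If $n+2\le m\le2n-3$, then almost every frame has type (iii).
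\end{theorem}

The first row is essentially known \cite{Kech}. By \cite{CL}, it applies with high probability to Gaussian frames with $m/n$ sufficiently large.

\subsection{Discussion}

Theorem \ref{thm:exact} shows that failure of recovery at one signal forces the loss of dual certificates at another signal, where recovery succeeds. Thus a generic frame with $m\ge n+2$ is complete at every signal if and only if it recovers every signal. For a frame of type (iii), there is a recovered signal at which a residual $\eps$ permits an error of order $\eps^{1/4}$, and no data are more sensitive than that.

For generic symmetric measurement matrices, the span of the measurements is transversal to every manifold of matrices of fixed positive rank. This is the standard source of nondegeneracy \cite{AHO}. For frames with $m\le n(n-1)/2$ it fails at each $z_iz_i^\top$. Our upper bounds rest on Lemma \ref{lem:nondeg}, which shows that in the semidefinite cone it can fail only at nonnegative combinations of these matrices. The lower bounds come from signals on the boundary between the stable and the strictly feasible regions.

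We do not estimate the constants in Theorem \ref{thm:holder}. The proof of Theorem \ref{thm:exact} uses real hyperplane arrangements, and we do not claim the same classification for complex frames. Structured measurements, such as coded diffraction patterns, are also not covered.

\subsection{Organization of this paper}

Section \ref{sec:background} proves the two background propositions. Section \ref{sec:main} derives the main results from four lemmas on generic frames, which are stated and proved in Section \ref{sec:lemmas}.

\subsection{Notation}

Matrices carry the trace inner product and the Frobenius norm, and $\Sym^n=\Sym(\R^n)$. Since the frame spans, $\|X\|=O(\|\A(X)\|)$ for $X\succeq0$. Hence each $F(b)$ is compact and the cone $D=\{\A(X):X\succeq0\}$ is closed.

For a frame in general position and $|I|<n$, let $H_I=\{z_i:i\in I\}^\perp$. The \emph{contraction by $I$} is the frame of $H_I$ obtained by orthogonally projecting the vectors $z_i$, $i\notin I$. If $b_i=0$ for $i\in I$, then $F(b)\subset\Sym(H_I)$, and $F(b)$ is also the feasible set for the contraction. All properties of frames considered here are semialgebraic and independent of the choice of orthonormal coordinates. By Fubini's theorem, a property of almost every frame, in every dimension, therefore holds for all contractions of almost every frame. We use this without further comment. Subscripts $I$ and $I^c$ on $b$ or $\A$ select coordinates.

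\section{Proofs of Background Propositions}\label{sec:background}

We use the theorem of the alternative \cite{BW,DW}: if $V\supset\range X_0$, then either some feasible matrix has range $V$, or some $Y\in\range\A^*$ with $Y\perp X_0$ restricts to a nonzero positive-semidefinite form on $V$, but not both. Every $V_j$ contains the range of every feasible matrix, and the last $V_j$ is therefore the range of a feasible matrix. By taking sums, a single $Y$ suffices to cut out $V_{j+1}$ in $V_j$.

We also note that if $x\in V$ and $Z\in\Sym(V)$ is positive-semidefinite on $x^\perp$, then
\begin{equation}\label{split}
Z=W+x\otimes h,\qquad 0\preceq W\in\Sym(V),\quad Wx=0,\quad h\in V.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:rounds}]
We claim that after $j$ rounds the measurement matrices span
\[
L_j=\range\A^*+\Sym(V_j)^\perp .
\]
Here $\Sym(V)^\perp$ is spanned by the $q\otimes y$ with $q\perp V$. Assume the claim for $j$, and let $P$ be the orthogonal projector onto $V_j$. A positive-semidefinite matrix in $L_j$ that is orthogonal to $X_0$ agrees, as a form on $V_j$, with one of the $Y$ defining $V_{j+1}$. So its kernel contains $V_{j+1}$. If $Y$ cuts out $V_{j+1}$, then $PYP+(\mathrm{Id}-P)\in L_j$ is positive-semidefinite with kernel exactly $V_{j+1}$. The claim follows for $j+1$.

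Suppose that a feasible matrix has range $V_j$, and let $M$ be in the normal cone at $X_0$. Slater's condition in $\Sym(V_j)$ gives $\lambda$ such that $Q=P(M-\A^*\lambda)P\preceq0$ and $Q\perp X_0$. Then $M-Q\in L_j$, which proves completeness. If instead $\ker\A\cap\Sym(V_j)=\{0\}$, then $L_j=\Sym^n$ and completeness is immediate.

At a recovered signal the normal cone is $\Sym^n$. The convex cone $L_j+\{Q\preceq0:Qx=0\}$ equals $\Sym^n$ exactly when its polar is $\{0\}$. This polar consists of the matrices in $\ker\A\cap\Sym(V_j)$ that are positive-semidefinite on $x^\perp$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
(a) The difference $X-xx^\top$ lies in the closed cone of matrices in $\Sym(V)$ that are positive-semidefinite on $x^\perp$. This cone meets $\ker\A$ only at zero, so compactness gives the first bound. For the second, let $X\succeq0$ range over a bounded set, and put $\eps=\|\A(X)-b\|$. If $0\preceq Y\in\range\A^*$ has kernel $V$, then $\langle Y,X\rangle=O(\eps)$. Hence $X-PXP=O(\sqrt\eps)$, where $P$ projects onto $V$. Apply the first bound to $PXP$.

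(b) Let $Z\in\ker\A$ be as in \eqref{split}. Then $0=\langle Y,Z\rangle=\langle Y,W\rangle$, so $W=0$. Thus $(z_i^\top x)(z_i^\top h)=0$ for all $i$. By the hypothesis on $V$, all $z_i^\top h$ vanish, so $h=0$.

(c) A nonzero $Z\in\ker\A$ that is positive-semidefinite on $x^\perp$ has at most one negative eigenvalue. It has at least one because the frame spans. So $Z=U-uu^\top$ with $U\succeq0$ and $u\ne0$, and $u$ is not recovered. This proves that $x$ is stable, and hence $S=\Sym^n$. Write the projector $\Pi$ onto $x^\perp$ as $\A^*\lambda+Q\in S$. Then $\A^*\lambda=\Pi-Q$ is the required matrix.
\end{proof}

\section{Proofs of Main Results}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:rounds}}

One round removes the vanishing measurements. By Lemma \ref{lem:nondeg}, any further reduction leaves a linear system with a unique solution.

\begin{proof}
By general position, $|I|<n$. Let $j=1$ if $I=\emptyset$ and $j=2$ otherwise, so that $V_{j-1}\subset H_I$. If a feasible matrix has range $H_I$, then $V_{j-1}=V_j=H_I$, and $\dep(X_0),\sd(X_0)\le j-1$.

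Otherwise, the theorem of the alternative gives a nonzero $\lambda$, supported on $I^c$, such that $\langle\lambda,b\rangle=0$ and $Y=P(\A^*\lambda)P\succeq0$, where $P$ projects onto $H_I$. Since $b_i>0$ on $I^c$, the vector $\lambda$ has a negative entry. Since $V_{j-1}\subset H_I$, we have $V_j\subset\ker Y$. Every $Z\in\ker\A\cap\Sym(V_j)$ therefore satisfies $YZ=0$, and Lemma \ref{lem:nondeg} for the contraction by $I$ gives $Z=0$.

It follows that $F(b)=\{X_0\}$, and $\dep(X_0)\le j$ by Proposition \ref{prop:rounds}. It also follows that every quadratic form on $V_j$ is the restriction of an element of $\range\A^*$. Hence $V_{j+1}=\range X_0$ and $\sd(X_0)\le j+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:holder} and Corollary \ref{cor}}

We first correct the small measurements exactly. We then correct the others by overshooting to the boundary of $D$ and taking a convex combination, a device due to Robinson \cite{Robinson}. Lemma \ref{lem:nondeg} controls the size of the overshoot.

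\begin{proof}[Proof of Theorem \ref{thm:holder}]
We prove the first inequality in \eqref{holder}. The rest follows from homogeneity and the scalar bounds $|\sqrt s-\sqrt t|\le|s-t|^{1/2}$ and $|\sqrt s-\sqrt t|\le|s-t|/\sqrt t$.

It suffices to treat data with all entries positive. Indeed, $X_0$ is a limit of positive-definite matrices of norm at most one, and cluster points of matrices feasible for their data lie in $F(b)$. By homogeneity we may also assume $\max(\|X\|,\|X_0\|)=1$.

Suppose the inequality fails. Then there is a sequence of such pairs, whose index we suppress, along which
\[
\dist(X,F(b))/\sqrt\eta\to\infty,\qquad\text{where }\eta=\bigl\|\sqrt{\A(X)}-\sqrt b\,\bigr\|.
\]
The distances are bounded, so $\eta\to0$. We pass to subsequences freely. Then $b\to\bar b\in D$, and $\bar b\neq0$ by the normalization. Let $I=\{i:\bar b_i=0\}$. We have $|I|<n$, so there are fixed vectors $w_i$ with $z_l^\top w_i=\delta_{il}$ for $i,l\in I$.

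\emph{Step 1: the measurements in $I$.} Write $X=BB^\top$ with $B$ square. For $i\in I$, let $u_i$ be a vector of length $\sqrt{b_i}$ nearest to $B^\top z_i$. Put
\[
B'=B+\sum_{i\in I}w_i(u_i-B^\top z_i)^\top,\qquad X'=B'B'^\top .
\]
Then $X'-X=O(\eta)$, and the residual $r=b-\A(X')$ is $O(\eta)$ and vanishes on $I$. Hence eventually $0<\|r\|<1$, and $\dist(X',F(b))/\sqrt{\|r\|}\to\infty$.

\emph{Step 2: overshooting.} Let $\tau$ be the largest number in $[1,1/\|r\|]$ with $\A(X')+\tau r\in D$. Choose $X''\succeq0$ with $\A(X'')=\A(X')+\tau r$. Put $\sigma=\tau\|r\|$ and $\rho=\|X''-X'\|$. Since $X'+(X''-X')/\tau\in F(b)$,
\begin{equation}\label{blowup}
\frac{\rho}{\sqrt\sigma}\ \ge\ \frac{\sqrt\tau\,\dist(X',F(b))}{\sqrt{\|r\|}}\ \to\ \infty .
\end{equation}
The matrices $X''$ are bounded, so $\sigma\to0$. In particular, eventually $\tau<1/\|r\|$, and we may assume $X''\to\bar X\in F(\bar b)$.

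By maximality of $\tau$, the point $\A_{I^c}(X'')$ is not interior to the convex set $\{d_{I^c}:d\in D,\ d_I=b_I\}$. So there is a unit vector $(\lambda_i)_{i\notin I}$ such that $X''$ minimizes $\sum_{i\notin I}\lambda_iz_i^\top Uz_i$ over $\{U\succeq0:\A_I(U)=b_I\}$. This auxiliary program satisfies Slater's condition, because the $z_i$, $i\in I$, are independent and $b_i>0$. Its multipliers extend $\lambda$ to a vector in $\R^m$ such that
\[
Y:=\A^*\lambda\succeq0,\qquad YX''=0,\qquad\langle Y,X'\rangle=-\tau\langle\lambda,r\rangle\le\sigma .
\]
Thus $\|Y^{1/2}X'\|^2\le\|X'\|\langle Y,X'\rangle=O(\sigma)$. Let $Z=(X''-X')/\rho$, and assume $Z\to\bar Z$. By \eqref{blowup},
\begin{equation}\label{limits}
\|\bar Z\|=1,\qquad\A(\bar Z)=0,\qquad Y^{1/2}Z\to0 .
\end{equation}

\emph{Step 3: passing to the limit.} For $i\in I$, the multiplier $\lambda_i$ is bounded below because $w_i^\top Yw_i\ge0$. We may therefore assume that $\lambda_i\to+\infty$ for $i$ in some set $J\subset I$, and that $\lambda_i\to\bar\lambda_i\in\R$ for $i\notin J$. Since
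\[
\sum_i\lambda_i\|Zz_i\|^2=\|Y^{1/2}Z\|^2\to0,
\]
we get $\bar Zz_i=0$ for $i\in J$. So $\bar Z\in\Sym(H_J)$, and also $\bar X\in\Sym(H_I)\subset\Sym(H_J)$.

Let $P$ project onto $H_J$. The matrix $PY$ does not involve the multipliers in $J$, so it converges. Let $\bar Y=\lim PYP\succeq0$. The matrices $PY^{1/2}$ are bounded, so \eqref{limits} gives $PYZ\to0$, that is, $\bar Y\bar Z=0$. Lemma \ref{lem:nondeg} for the contraction by $J$ shows that all $\bar\lambda_i\ge0$. On the other hand, $PYX''=0$ gives $\bar Y\bar X=0$, and hence
\[
0=\langle\bar Y,\bar X\rangle=\sum_{i\notin I}\bar\lambda_i\bar b_i .
\]
This is impossible, because $(\bar\lambda_i)_{i\notin I}$ is a nonnegative unit vector and $\bar b_i>0$ for $i\notin I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $X\succeq0$ be arbitrary and $\eps=\|\A(X)-b\|$. Then $s=\max(1,\|X\|)=O(1+\eps)$. Applying \eqref{holder} to $X/s$ and $X_0/s$ gives $\dist(X,F(b))\le C_1(\eps^{1/4}+\eps)$. For $R\ge2C_1$, it follows that
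\[
f(X)+R\eps\ \ge\ f(X_0)-C_1\eps^{1/4}+R\eps/2\ \ge\ f(X_0)-C_2R^{-1/3}.
\]
The left side is the maximum of $f(X)+\langle\lambda,\A(X)-b\rangle$ over the compact ball $\|\lambda\|\le R$. The minimax theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

Call a signal \emph{borderline} if it has no vanishing measurement and is neither stable nor strictly feasible. A borderline signal is \emph{simple} if the cone
\[
N(x)=\{\lambda:\A^*\lambda\succeq0,\ (\A^*\lambda)x=0\}
\]
is a single ray. We will find a simple borderline signal of a suitable contraction. Within the contraction, it can be moved a distance $t$ with residual $O(t^2)$. If the contraction is proper, tilting the signal out of its subspace reduces the residual to $O(t^4)$.

\begin{proof}
\emph{Upper bounds on $\dep$ and $\sd$, and lower bounds on $\theta$.} The row for type (i) follows from Propositions \ref{prop:rounds} and \ref{prop:stable}. Theorems \ref{thm:rounds} and \ref{thm:holder} give the bounds for type (iii), and for type (ii) at signals with no vanishing measurement. Now let the frame have type (ii), and let $x\perp z_i$. The contraction by $\{i\}$ recovers all of its signals. Since $V_1\subset z_i^\perp$, Proposition \ref{prop:stable}(c) shows that $x$ is stable in $z_i^\perp$, hence in $V_1$, and that $V_2=\Span\{x\}$. So $\dep(x)\le1$ and $\sd(x)\le2$. As $z_i^\perp=\ker z_iz_i^\top$, Proposition \ref{prop:stable}(a) gives $\theta(x)\ge1/2$.

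\emph{Choice of the extremal signal.} Let the frame have type (ii) or (iii). Choose a maximal $I$ such that $H=H_I$ contains a signal that is not recovered. Then $I=\emptyset$ for type (ii), and $I\ne\emptyset$ for type (iii). The contraction has $m'=m-|I|$ vectors in dimension $k=n-|I|\ge2$, and $m'\ge k+2$.

We also have $m'\ge2k-2$. Otherwise, one more contraction would leave at most $2(k-1)-2$ vectors in dimension $k-1$, and would have a signal that is not recovered. Again by maximality, a signal in $H$ that is not recovered has no vanishing measurement outside $I$. By Theorem \ref{thm:rounds}, it is strictly feasible for the contraction.

Lemmas \ref{lem:chamber} and \ref{lem:simple} now give a simple borderline signal $x$ of the contraction. By Theorem \ref{thm:rounds}, $x$ is recovered. Put $X_0=xx^\top$ and $b=\A(X_0)$. Since $x$ is not stable in $H$, there is $Z=W+x\otimes h\in\ker\A$ of unit norm, as in \eqref{split} with $V=H$.

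\emph{Type (ii).} For $t>0$, the matrix
\[
(x+th)(x+th)^\top+tW=X_0+tZ+t^2hh^\top
\]
is positive-semidefinite and has residual $O(t^2)$. So $\theta(x)\le1/2$. Since $x$ is not stable, $\dep(x)\ge1$. If $\sd(x)\le1$, then $V_1=\Span\{x\}$, and $x$ would be stable by Proposition \ref{prop:stable}(b). So $\sd(x)\ge2$.

\emph{Type (iii).} Let $\lambda\in\R^{I^c}$ generate the ray $N(x)$ of the contraction. By Lemma \ref{lem:lift}, we may choose $x$ so that $\sum_{i\notin I}\lambda_i(z_i^\top x)z_i\ne0$. Then there is $w\in\R^n$ such that
\[
g:=-\A_{I^c}(hh^\top+x\otimes w)\quad\text{satisfies}\quad\langle\lambda,g\rangle>0 .
\]
Let $D_H=\{\A_{I^c}(U):0\preceq U\in\Sym(H)\}$. We claim that $g+2\alpha b_{I^c}$ is interior to $D_H$ for some $\alpha>0$. If not, for every $\alpha>0$ there is a unit vector $\nu_\alpha$ that is nonnegative on $D_H$ and has $\langle\nu_\alpha,g+2\alpha b_{I^c}\rangle\le0$. Then
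\[
\langle\nu_\alpha,g\rangle\le0\quad\text{and}\quad0\le\langle\nu_\alpha,b_{I^c}\rangle\le\|g\|/(2\alpha).
\]
A cluster point of $\nu_\alpha$ as $\alpha\to\infty$ lies in $N(x)$, so it is a positive multiple of $\lambda$. This contradicts $\langle\lambda,g\rangle>0$.

Fix such an $\alpha$, and put $y_t=(1-\alpha t^2)x+th+t^2w$. Since $\A(Z)=0$,
\[
\A_{I^c}(y_ty_t^\top+tW)=b_{I^c}-t^2d_t,\qquad\text{where }d_t=g+2\alpha b_{I^c}+O(t).
\]
For small $t>0$ we can write $d_t=\A_{I^c}(U_t)$ with $0\preceq U_t\in\Sym(H)$, and these $U_t$ are bounded. The positive-semidefinite matrix $X_t=y_ty_t^\top+tW+t^2U_t$ satisfies all measurements outside $I$ exactly. For $i\in I$, we have $z_i^\top X_tz_i=t^4(z_i^\top w)^2$. Therefore
\begin{equation}\label{curve}
X_t=X_0+tZ+O(t^2),\qquad\A(X_t)-b=O(t^4),
\end{equation}
and $\theta(x)\le1/4$.

By Proposition \ref{prop:stable}(a), $x$ is not stable in $V_1$. So $\dep(x)\ge2$ by Proposition \ref{prop:rounds}. If $\sd(x)\le2$, then $V_2=\Span\{x\}$, and Proposition \ref{prop:stable}(b) would make $x$ stable in $V_1\subset H$. So $\sd(x)\ge3$.

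Next, scale $x$ to unit length and take $f=-\langle Z,\cdot\rangle$. By \eqref{curve}, for every multiplier of norm at most $R$, the infimum in Corollary \ref{cor} is at most $f(X_0)-t+O(t^2)+O(Rt^4)$. Taking $t$ to be a small multiple of $R^{-1/3}$ shows that the rate is optimal.

Finally, if $m\le2n-3$, then the contraction by $\{1\}$ has at most $2(n-1)-2$ vectors. It has a signal that is not recovered, so the frame has type (iii).
\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

We use the following standard facts \cite{BCR}. Sets defined by first-order formulas over $\R$ are semialgebraic, and a semialgebraic set with empty interior has measure zero. A semialgebraic family of nonempty sets has a semialgebraic selection, and its domain splits into finitely many smooth manifolds on which the selection is smooth. If all fibers of a semialgebraic surjection have dimension at most (at least) $e$, then the dimension of the source exceeds that of the target by at most (at least) $e$. A semialgebraic set of codimension at least two does not disconnect a connected open set.

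In Lemmas \ref{lem:nondeg}--\ref{lem:simple}, frames consist of $m$ vectors in $\R^k$. The first lemma is proved by differentiating with respect to the frame, in the spirit of Connelly's argument for generic global rigidity \cite{Connelly}.

\begin{lemma}\label{lem:nondeg}
For almost every frame, the following holds. If $\A^*\lambda\succeq0$ and $(\A^*\lambda)Z=0$ for some nonzero $Z\in\ker\A$, then $\lambda_i\ge0$ for all $i$.
\end{lemma}

\begin{proof}
We first show that, for almost every frame,
\begin{equation}\label{termwise}
\A(Z)=0\ \text{ and }\ (\A^*\lambda)Z=0\quad\Longrightarrow\quad\lambda_iZz_i=0\ \text{ for all }i.
\end{equation}
Otherwise there is an open set of frames on which a counterexample $(\lambda,Z)$ can be chosen smoothly. Put $Y=\A^*\lambda$. Fix a frame in this set, let $\Pi$ project onto $\range Y$ at that frame, and let dots denote derivatives in an arbitrary direction $(\dot z_i)$. We have $\dot YZ+Y\dot Z=0$ and $Z\Pi=0$, so $Y\dot Z\Pi=0$. Taking the trace gives $\langle Y,\dot Z\rangle=0$. Differentiating $z_i^\top Zz_i=0$ and summing with weights $\lambda_i$ gives
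\begin{equation}\label{derivative}
2\sum_i\lambda_i\,\dot z_i^\top Zz_i+\langle Y,\dot Z\rangle=0 .
\end{equation}
Since the $\dot z_i$ are arbitrary, all $\lambda_iZz_i$ vanish. This contradiction proves \eqref{termwise}.

Under the hypotheses of the lemma, \eqref{termwise} places the $z_i$ with $\lambda_i\ne0$ in the proper subspace $\ker Z$. By general position, they are independent. Evaluating the form $\A^*\lambda$ on vectors dual to them gives $\lambda_i\ge0$.
\end{proof}

A \emph{chamber} is a connected component of the complement of the hyperplanes $z_i^\perp$. To find a borderline signal, we must rule out that these hyperplanes separate the stable signals from the strictly feasible ones. The next proof uses Theorem \ref{thm:rounds}, which depends on no lemma other than Lemma \ref{lem:nondeg}.

\begin{lemma}\label{lem:chamber}
Let $k\ge2$ and $m\ge\max(k+2,2k-2)$. For almost every frame that has a strictly feasible signal, some chamber contains both a strictly feasible signal and a stable signal.
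\end{lemma}

\begin{proof}
Let $\Gamma$ be a chamber, and let $\sigma_i$ be the sign of $z_i^\top x$ on $\Gamma$. The closure of $\Gamma$ is a pointed polyhedral cone. Let $v$ generate one of its extreme rays. Then $G=\{i:z_i\perp v\}$ has $k-1$ elements. Suppose there is a linear dependence
\begin{equation}\label{dependence}
\sum_{i=1}^mc_iz_i=0\qquad\text{with }\sigma_ic_i>0\text{ for all }i\in G.
\end{equation}
For $x\in\Gamma$, put $\lambda_i=c_i/(z_i^\top x)$, so that $(\A^*\lambda)x=0$. As $x\to v$, the $\lambda_i$ with $i\in G$ tend to $+\infty$ and the others stay bounded. For $x$ near $v$, the matrix $\A^*\lambda$ is therefore positive-definite on $v^\perp$, and hence positive-semidefinite with kernel $\Span\{x\}$. By Proposition \ref{prop:stable}(b), $\Gamma$ contains a stable signal.

If $m\ge2k-1$, the vectors outside $G$ span $\R^k$, so \eqref{dependence} is always solvable. A strictly feasible signal lies in a chamber, and that chamber has the required property.

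It remains to treat $m=2k-2$, in which case $k\ge4$. Let $w\neq0$ be orthogonal to the $k-1$ vectors outside $G$. The numbers $\sigma_iz_i^\top w$, $i\in G$, are nonzero, and there are two possibilities.
\begin{enumerate}
\item[(A)] They take both signs. Then $\sum_{i\in G}c_iz_i^\top w=0$ has a solution with $\sigma_ic_i>0$. It extends to a solution of \eqref{dependence}, so $\Gamma$ contains a stable signal.
\item[(B)] They have a common sign, which we may take to be positive. For small $\eps>0$, the signal $v+\eps w$ lies in $\Gamma$ and has the same data as $v-\eps w$. By Theorem \ref{thm:rounds}, it is strictly feasible.
\end{enumerate}
We construct a chamber with one extreme ray of each kind.

By Shannon's theorem \cite{Shannon}, every finite arrangement of linear hyperplanes in $\R^k$ with intersection $\{0\}$ has a chamber that is a simplicial cone. After relabeling and changing signs of the $z_i$, its generators $v_1,\dots,v_k$ satisfy $z_i^\top v_j=\delta_{ij}$ for $i\le k$ and $z_i^\top v_j>0$ for $i>k$.

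For $j\le k$, project $z_j$ onto the plane $\{z_{k+1},\dots,z_{2k-2}\}^\perp$, and apply a fixed quarter turn of that plane to obtain $w_j$. Then $w_j$ is the vector $w$ associated with $v_j$. The $k\times k$ matrix $M_{ij}=z_i^\top w_j$ is skew-symmetric, and its off-diagonal entries are nonzero by general position. Since $k\ge4$, we may relabel so that $M_{21}M_{31}>0$. Skew-symmetry gives
\[
(M_{21}M_{31})(M_{12}M_{32})(M_{13}M_{23})=-(M_{12}M_{13}M_{23})^2<0 .
\]
After exchanging the labels $2$ and $3$ if necessary, we have $M_{12}M_{32}<0$.

Let $s=\sgn M_{21}$, and let $\Gamma$ be the chamber containing $v_1+v_2+\eps sw_1$ for small $\eps>0$. Its signs are $\sigma_i=s\sgn M_{i1}$ for $3\le i\le k$, and $\sigma_i=1$ otherwise. Both $v_1$ and $v_2$ generate extreme rays of its closure. At $v_1$, the numbers $\sigma_iM_{i1}$, $2\le i\le k$, all have sign $s$, so (B) holds. At $v_2$, we have $\sigma_1=\sigma_3=1$ and $M_{12}M_{32}<0$, so (A) holds.
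\end{proof}

The next lemma shows that the boundary between the two regions contains simple points.

\begin{lemma}\label{lem:simple}
Let $k\ge2$. For almost every frame, each chamber that contains both a strictly feasible signal and a stable signal contains a simple borderline signal.
\end{lemma}

\begin{proof}
A signal $x$ fails to be strictly feasible exactly when $Yx=0$ for some unit-norm $Y\succeq0$ in $\range\A^*$. It fails to be stable exactly when some unit-norm $Z\in\ker\A$ is positive-semidefinite on $x^\perp$. Both conditions are closed among signals. So the strictly feasible and the stable signals form open sets, and these are disjoint because stable signals are recovered. The borderline signals thus disconnect the chamber, and they form a set of dimension at least $k-1$. It suffices to show that, for almost every frame, the borderline signals that are not simple form a set of dimension at most $k-2$.

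Fix $x\ne0$. Let $\mathcal B_x$ be the set of frames in general position for which $x$ is borderline and not simple. For such a frame, $N(x)$ contains some $\lambda$ with $\A^*\lambda\ne0$, and then $-\lambda\notin N(x)$. As $N(x)$ is not a ray, its span has dimension at least two.

For each frame in $\mathcal B_x$, select a nonzero $Z\in\ker\A$ that is positive-semidefinite on $x^\perp$. Split $\mathcal B_x$ into finitely many manifolds on which $Z$ is smooth. Fix a frame on one of them, fix $\lambda\in N(x)$ for that frame, and let $Y=\A^*\lambda$ be the resulting fixed matrix. Since $Y\succeq0$ and $Yx=0$, the function $\langle Y,Z\rangle$ is nonnegative on the manifold. It vanishes at the fixed frame, so $\langle Y,\dot Z\rangle=0$ there in every tangent direction. By \eqref{derivative}, the vector $(\lambda_iZz_i)_{i=1}^m$ is normal to the manifold.

The linear map $\lambda\mapsto(\lambda_iZz_i)_i$ is injective on the span of $N(x)$. Indeed, a nonzero $\lambda$ in this span satisfies $\sum_i\lambda_i(z_i^\top x)z_i=0$, with all $z_i^\top x\ne0$. By general position, the $z_i$ with $\lambda_i\ne0$ span $\R^k$, so $Z$ does not annihilate them all. Hence the normal space has dimension at least two, and $\dim\mathcal B_x\le km-2$.

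The set of pairs consisting of a signal $x$ and a frame in $\mathcal B_x$ therefore has dimension at most $km+k-2$. Its fiber over almost every frame has dimension at most $k-2$.
\end{proof}

The last lemma ensures that tilting a signal out of $H_I$ changes the data in a useful direction.

\begin{lemma}\label{lem:lift}
For almost every frame in $\R^n$ and every $I$ with $0<|I|<n$, the following holds. If the contraction by $I$ has a simple borderline signal, then it has one, $x$, such that a generator $\lambda$ of its ray $N(x)$ satisfies $\sum_{i\notin I}\lambda_i(z_i^\top x)z_i\ne0$.
\end{lemma}

\begin{proof}
Fix the $z_i$ with $i\in I$. For $i\notin I$, write $z_i=p_i+q_i$ with $p_i\in H_I$ and $q_i\perp H_I$, and fix the $p_i$. This determines the contraction. If it has a simple borderline signal, choose one, $x$, together with $\lambda$. The component of the sum orthogonal to $H_I$ is $\sum_{i\notin I}\lambda_i(p_i^\top x)q_i$. Its coefficients do not depend on the $q_i$ and are not all zero, so it is nonzero for almost all $(q_i)$. The exceptional set of frames is semialgebraic, hence measurable, and it has measure zero by Fubini's theorem.
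\end{proof}

\begin{thebibliography}{99}
\bibitem{AHO} F. Alizadeh, J.-P. Haeberly, and M. Overton. Complementarity and nondegeneracy in semidefinite programming. \emph{Math. Program.} 77 (1997), 111--128.
\bibitem{BCE} R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BW} J. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.
\bibitem{CL} E. Cand\`es and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.} 14 (2014), 1017--1026.
\bibitem{CSV} E. Cand\`es, T. Strohmer, and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.} 66 (2013), 1241--1274.
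\bibitem{Connelly} R. Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.} 33 (2005), 549--563.
\bibitem{DH} L. Demanet and P. Hand. Stable optimizationless recovery from phaseless linear measurements. \emph{J. Fourier Anal. Appl.} 20 (2014), 199--221.
\bibitem{DW} D. Drusvyatskiy and H. Wolkowicz. The many faces of degeneracy in conic optimization. arXiv:1706.03705, 2017.
\bibitem{DJS} M. D\"ur, B. Jargalsaikhan, and G. Still. Genericity results in linear conic programming---a tour d'horizon. \emph{Math. Oper. Res.} 42 (2017), 77--94.
\bibitem{GT} S. Gortler and D. Thurston. Characterizing the universal rigidity of generic frameworks. \emph{Discrete Comput. Geom.} 51 (2014), 1017--1036.
\bibitem{Hand} P. Hand. Conditions for existence of dual certificates in rank-one semidefinite problems. arXiv:1303.1598, 2013.
\bibitem{JS} Y. Jiang and B. Sturmfels. Bad projections of the PSD cone. arXiv:2006.09956, 2020.
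\bibitem{Kech} M. Kech. Explicit frames for deterministic phase retrieval via PhaseLift. arXiv:1508.00522, 2015.
\bibitem{Pataki} G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.
\bibitem{Robinson} S. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control} 13 (1975), 271--273.
\bibitem{Shannon} R. Shannon. Simplicial cells in arrangements of hyperplanes. \emph{Geom. Dedicata} 8 (1979), 179--187.
\bibitem{Sturm} J. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10 (2000), 1228--1248.
\end{thebibliography}

\end{document}
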